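# Identifiability and root-n estimation from four scattered observations per curve in a B-spline mixed effects model with warping

Claude

*Autonomous unpublished manuscript*

**Abstract**

Claeskens, Devijver and Gijbels (2021) model functional data by a spline mean, independent Gaussian B-spline coefficients for the amplitude, and a Gaussian spline for the log-derivative of the warping function. Their consistency theorem needs dense grids and vanishing noise, and it assumes identifiability, nonsingular information and a contraction property. We keep their model, with fixed and correctly specified bases of degree at least one, and remove these requirements by working with the marginal likelihood. The laws of four noisy observations on a curve, as the four time points vary, determine all parameters and carry information in every direction. This holds at every parameter value and for any number of knots. For time points that are sufficiently spread over the interval, we obtain a strongly consistent root-n estimator. If moreover the numbers of observations per curve are bounded, or the spline space of the mean is contained in that of the amplitude, the maximum likelihood estimator over a compact convex set is asymptotically normal and efficient at interior points. In the second case, on grids that become dense at any rate, its limit law is the same as if the random effects were observed.

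**Keywords:** Asymptotic efficiency; B-splines; Identifiability; Phase and amplitude variation; Random effects; Sparse functional data.

## 1 Introduction

Curves in a sample typically depart from their common pattern both in the size of their features and in their timing (Ramsay and Silverman, 2005). Treating both departures as random effects raises two questions. (i) How much of each curve must be seen before they can be told apart? (ii) How accurately can the pattern and the two distributions then be estimated?

We study these questions in the model of Claeskens et al. (2021). Their main result, Theorem 9, states strong consistency for the limit of an alternating algorithm. The number of observations on every curve must diverge, and the noise variance must tend to zero. Identifiability is a hypothesis, as are two nonsingularity conditions and a contraction property (their Assumptions B, F and G). The last of these cannot hold as stated. The step concerned leaves the amplitude and noise parameters unchanged, so it cannot shrink the distance between two points that differ only in those coordinates. We therefore analyse a different estimator.

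Chakraborty and Panaretos (2021) prove nonparametric identifiability from whole curves when the amplitude variation has rank one, and give counterexamples of higher rank, including splines. Fu and Heckman (2019) add a random vertical shift. Likelihood methods for warped curves are developed by Gervini and Carter (2014) and Rakêt et al. (2014). For Hermite spline warps, Gervini (2015) gives identifiability conditions for the underlying curves, and a normal limit on a fixed common grid in terms of an inverse Fisher information. Recent methodology includes Chen et al. (2026) and D'Alessandro et al. (2026). For general nonlinear mixed models, Nie and Yang (2005) and Nie (2007) give sufficient conditions for consistency and rates of maximum likelihood. Lavielle and Aarons (2016) show that population parameters can be identifiable when individual ones are not. We know of no earlier result that establishes identifiability and nonsingular information in the present model from a bounded number of observations.

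Our first result is that four observations per curve suffice, provided that their time points vary over the interval. The number four depends neither on the knots nor on the degrees, and no parameter value is excluded. By comparison, each curve in the simulations of Claeskens et al. (2021) carries sixteen nonredundant random effects.

Our second result is strong consistency with rate $n^{-1/2}$ for $n$ curves, at a fixed noise level and under a spread condition on the time points. When the numbers of observations are bounded, or the spline spaces for mean and amplitude are nested, we also prove asymptotic normality and efficiency. In the nested case sparse and dense curves may be mixed, and the numbers of observations may grow at any rate.

Section 2 describes the model and states its identifiability. Section 3 treats estimation, and Section 4 lists what remains open. The proofs are in Appendices A and B, and the standard tools they use are stated in Appendix C.

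## 2 The model and its identifiability

### 2.1 A warped mixed effects model

We observe, at fixed time points $t_{ij}\in[0,1]$,

$$Y_{ij}=Z_i(t_{ij})+\varepsilon_{ij},\qquad Z_i(t)=X_i\{\gamma(t;\theta_i)\},\qquad X_i=\mu+U_i, \tag{1}$$

for $i=1,\dots,n$ and $j=1,\dots,T_i$, with $T_i\ge1$. The errors are $\mathcal N(0,\sigma^2)$, and all the $\varepsilon_{ij}$, $U_i$ and $\theta_i$ are independent. The function $\gamma$ is denoted $w^{-1}$ by Claeskens et al. (2021).

Fix three spline spaces $\mathcal S_\mu,\mathcal S_U,\mathcal S_h$ on $[0,1]$, each of degree at least one and with simple interior knots. The mean $\mu\in\mathcal S_\mu$ has coefficient vector $\alpha$. The coefficients of $U_i$ in the B-spline basis $B_1,\dots,B_m$ of $\mathcal S_U$ are independent $\mathcal N(0,\lambda_l)$ variables. The boundary knots have full multiplicity, so

$$B_1(u)=(1-u/\kappa_*)_+^p,\qquad B_l(0)=0\quad(l>1). \tag{2}$$

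Here $p$ is the degree of $\mathcal S_U$ and $\kappa_*$ is its first interior knot, or $1$ if there is none.

### 2.2 The warping function

Let $q$ be the degree of $\mathcal S_h$ and $\mathcal K$ its set of interior knots. For $\theta=(b_1,\dots,b_q,(J_\kappa)_{\kappa\in\mathcal K})$, put

$$h(t;\theta)=\sum_{a=1}^q b_at^a+\sum_{\kappa\in\mathcal K}J_\kappa(t-\kappa)_+^q,\qquad \gamma(t;\theta)=\frac1{W}\int_0^te^{h(x;\theta)}dx,\qquad W=\int_0^1e^{h(x;\theta)}dx .$$

We take $\theta_i\sim\mathcal N(\theta_0,\Sigma)$. Adding a constant to $h$ does not change $\gamma$, and we have fixed this constant by $h(0)=0$. The centred B-splines of Claeskens et al. (2021) give the same family of warps. They sum to zero, so their coefficients have one redundant direction, which our coordinates remove.

The parameter is $\psi=(\alpha,\lambda,\theta_0,\Sigma,\sigma^2)$. It ranges over the open convex set $\mathcal P\subset\mathbb R^d$ on which all $\lambda_l>0$, $\sigma^2>0$ and $\Sigma$ is positive definite.

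### 2.3 Identifiability from four observations

Let $\mathcal T=\{\tau:0<\tau_1<\dots<\tau_4<1\}$. Write $Y^\tau$ for the four noisy observations of one curve at the times $\tau$, and $c_\psi(\tau,\omega)=E_\psi\exp(\mathrm i\,\omega^\top Y^\tau)$.

**Theorem 1.** *Let $\psi,\psi'\in\mathcal P$ and $v\in\mathbb R^d$.*

*(i) If $c_\psi=c_{\psi'}$ on $\mathcal T\times\mathbb R^4$, then $\psi=\psi'$.*

*(ii) If $v^\top\nabla_\psi c_\psi=0$ on $\mathcal T\times\mathbb R^4$, then $v=0$.*

A score that vanishes in direction $v$ gives $v^\top\nabla_\psi c_\psi=0$. Hence, by (ii), no nonzero $v$ lies in the kernel of the Fisher information of $Y^\tau$ for every $\tau$.

The proof never recovers an individual curve. The law of the $J_\kappa$ is read from the loss of smoothness of $c_\psi$ as a time point crosses $\kappa$. The value of a curve at zero isolates one amplitude coefficient, and regression on that coefficient reveals the early part of the warp. Finally, rare warps that rise steeply near zero determine the amplitude parameters from left to right.

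## 3 Estimation and asymptotic properties

### 3.1 The estimator and the design

Let $\ell_n(\psi)$ be the log-likelihood of (1), with the random effects integrated out. Let $\hat\psi$ maximize it over a compact convex set $\mathcal C\subset\mathcal P$. The design may depend on $n$, and almost sure statements hold for any coupling of the samples.

**Assumption A($M$).** *Divide $[0,1]$ into $M\ge4$ cells of equal length. For any four cells, the proportion of curves observed at least once in each of them has a positive lower limit as $n\to\infty$.*

This holds for one fixed common grid with a point in every cell. It holds for all $M$ if the grids become dense. It also holds for all $M$, almost surely, if $T_i\ge4$ and the times are drawn independently from a positive density.

**Assumption B.** *Either $\mathcal S_\mu\subset\mathcal S_U$ (the nested case), or the $T_i$ are bounded uniformly in $i$ and $n$ (the bounded case).*

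The numerical work of Claeskens et al. (2021) uses $\mathcal S_\mu=\mathcal S_U$. Section 3.4 dispenses with Assumption B.

### 3.2 Rates, asymptotic normality and convergence of an iteration

Put $N=\sum_iT_i$ and $D_n=\operatorname{diag}(\sqrt n,\dots,\sqrt n,\sqrt N)$, where the last coordinate corresponds to $\sigma^2$. The normalized score and Fisher information are

$$\Delta_n=D_n^{-1}\nabla\ell_n(\psi),\qquad \Gamma_n=\operatorname{Var}_\psi(\Delta_n).$$

**Theorem 2.** *There is an integer $M_0$, depending only on $\mathcal C$ and the spline spaces, such that the following holds under Assumption B and Assumption A($M$) for some $M\ge M_0$.*

*(i) For every $k\ge1$,*

$$\sup_{\psi\in\mathcal C}E_\psi|D_n(\hat\psi-\psi)|^k=O(1).$$

*In particular, $\hat\psi\to\psi$ almost surely for each $\psi\in\mathcal C$.*

*(ii) Let $\psi$ be interior to $\mathcal C$. For large $n$, the eigenvalues of $\Gamma_n$ are bounded away from zero and infinity. Uniformly for bounded $u$,*

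$$\ell_n(\psi+D_n^{-1}u)-\ell_n(\psi)=u^\top\Delta_n-\tfrac12u^\top\Gamma_nu+o_P(1).$$

*Moreover,*

$$D_n(\hat\psi-\psi)=\Gamma_n^{-1}\Delta_n+o_P(1),\qquad \Gamma_n^{1/2}D_n(\hat\psi-\psi)\overset d\to\mathcal N(0,I_d). \tag{3}$$

*(iii) Let $\psi$ be interior to $\mathcal C$. Let $\psi^{(0)}$ maximize $\ell_n$ over the finite set $\mathcal C\cap D_n^{-1}\mathbb Z^d$, and let $\psi^{(k)}$ be the Newton iterates started there. There are variables $\eta_n=o_P(1)$ such that, with probability tending to one,*

$$|D_n(\psi^{(k)}-\hat\psi)|\le\eta_n^k\,|D_n(\psi^{(0)}-\hat\psi)|\quad\text{for all }k.$$

Part (ii) gives local asymptotic normality, and (3) is asymptotic efficiency in the sense of Hájek and Le Cam. Part (iii), which uses Le Cam's device of a discretized starting value, provides an iteration whose contraction is proved.

### 3.3 Dense grids

The mesh of a grid is the length of the longest subinterval of $[0,1]$ containing none of its points. In the nested case, let $Q\alpha$ be the coefficient vector of $\mu$ in the basis $(B_l)$.

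**Theorem 3.** *Suppose that $\mathcal S_\mu\subset\mathcal S_U$, that $\psi$ is interior to $\mathcal C$, and that the largest mesh of the $n$ grids tends to zero. Then $\Gamma_n$ converges to the normalized information of the experiment in which every $X_i$ and $\theta_i$ is also observed. The five blocks of $D_n(\hat\psi-\psi)$ are asymptotically independent and centred normal, with covariances*

$$\{Q^\top\operatorname{diag}(\lambda)^{-1}Q\}^{-1},\qquad 2\operatorname{diag}(\lambda)^2,\qquad \Sigma,\qquad(\Sigma_{ac}\Sigma_{be}+\Sigma_{ae}\Sigma_{bc})_{ab,ce},\qquad 2\sigma^4 .$$

The mesh may tend to zero arbitrarily slowly. The limit theorem for the warping parameters in Claeskens et al. (2021, Theorem 6) treats the amplitude functions as known, lets the noise vanish, and takes $n=o(\min_iT_i)$.

### 3.4 Consistency in the general model

The last result is the direct counterpart of their Theorem 9. It needs neither Assumption B nor a known compact set.

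**Theorem 4.** *Suppose that Assumption A($M$) holds for every $M$. There is an estimator $\tilde\psi$, with associated mean function $\tilde\mu$, such that for every $\psi\in\mathcal P$,*

$$\tilde\psi\to\psi\ \text{ almost surely},\qquad |\tilde\psi-\psi|+\|\tilde\mu-\mu\|_\infty=O_P(n^{-1/2}).$$

*Under Assumption B it also satisfies (3).*

Consistency and the rate extend to vanishing noise, $\sigma^2=\sigma_n^2\to0$. Add independent standard normal variables to the observations. The new variance $1+\sigma_n^2$ stays in a compact set, on which the bound in Theorem 2(i) is uniform.

## 4 Conclusion and further discussion

In this model, root-n estimation needs neither dense sampling nor small noise, and identifiability and nonsingular information follow from a condition on the time points.

Several questions remain open.

- We have not shown that four observations are necessary.
- The integer $M_0$ comes from a compactness argument and is not explicit. The same is true of the tuning of $\tilde\psi$.
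- For spaces that are not nested and unbounded $T_i$, we obtain the rate $n^{-1/2}$ but not efficiency.
- The proof of Theorem 1 uses the diagonal amplitude covariance of the model.

We make no claim about the alternating algorithm of Claeskens et al. (2021), or about the numerical error in evaluating $\ell_n$.

## A Proof of results in Section 2

Throughout, $c$ and $C$ are positive constants that may change from line to line. We drop the index $i$. Derivatives of $X$ and $Z$ are right derivatives. Since $|h|\le C|\theta|$,

$$e^{-C|\theta|}\le\gamma'(t)\le e^{C|\theta|}. \tag{4}$$

We prove both parts of Theorem 1 together. For a smooth function $F$ of the parameter, put $\delta F=F(\psi')-F(\psi)$ in case (i), and $\delta F=v^\top\nabla F(\psi)$ in case (ii). In both cases $\delta$ is linear, and $\delta F=0$ implies $\delta(FG)=F(\psi)\,\delta G$. If $\delta$ annihilates some coordinates of the parameter, it annihilates every smooth function of them. We assume $\delta c_\psi=0$ and must prove $\delta\psi=0$.

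Let $\varphi_\psi$ be the density of $\theta$. The signed measure $\nu(d\theta)=\delta\varphi_\psi(\theta)\,d\theta$ has a density bounded by $Ce^{-c|\theta|^2}$. For $f$ of polynomial growth, $\delta Ef(\theta)=\int f\,d\nu$.

### A.1 Removing the noise

Let $A$ be a linear combination of values and derivatives of $Z$. Given $\theta$, it is Gaussian, so

$$E(e^{\mathrm iA}\mid\theta)=\exp(\mathrm i\bar A-V/2). \tag{5}$$

Here $\bar A$ is linear in $\alpha$, and $V$ is linear in $\lambda$ with nonnegative coefficients. In particular, $|\nabla_\psi V|\le CV$. By (4), the coefficients of $\bar A$ and $V$ are $O(e^{C|\theta|})$, and the same holds uniformly for difference quotients. Dominated convergence therefore lets us exchange $\delta E$ with limits in the time points, limits of difference quotients, and derivatives in the frequencies.

Write $Z^\tau$ for the noiseless vector. Then $c_\psi(\tau,\omega)=e^{-\sigma^2|\omega|^2/2}Ee^{\mathrm i\omega^\top Z^\tau}$. By symmetry and continuity, $\delta$ annihilates the right side for all $\tau\in[0,1]^4$. Taking $\tau_1=\tau_2$ and $\omega=(1,-1,0,0)$ gives $\delta\sigma^2=0$. Consequently

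$$\delta Ee^{\mathrm i\omega^\top Z^\tau}=0\qquad(\tau\in[0,1]^4,\ \omega\in\mathbb R^4). \tag{6}$$

### A.2 The coefficients $J_\kappa$

**Lemma 1.** *Let $\kappa\in\mathcal K$ and $t\in(0,1)\setminus\{\kappa\}$. Let $\Xi$ be a polynomial in $\theta$, and let $A$ be either $xZ(0)+yZ(t)$ or $yZ'(t)$, with $x,y$ real. Suppose that*

$$\delta E\big[\Xi\,e^{\mathrm i\omega Z'(s)+\mathrm iA}\big]=0$$

*for all real $\omega$ and all $s\ne\kappa$ near $\kappa$. Then $\delta E[\Xi J_\kappa e^{\mathrm iA}]=0$.*

*Proof.* We differentiate $q$ times in $s$. Since $X$ may not be smooth enough for this, we transfer the derivatives to $\theta$ by integration by parts. This is a finite-dimensional form of the Malliavin weight method (Fournié et al., 1999).

Let $I\subset(0,1)$ be a closed interval around $\kappa$ that contains neither $t$ nor another point of $\mathcal K$. For $s\in I$, put $F(s,\theta)=(\gamma(s),\gamma(t))$.

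We first bound the Jacobian of $F$ with respect to $(b_1,J_\kappa)$. Its entries are the covariances, under the probability density $\gamma'$, of the functions $z$ and $(z-\kappa)_+^q$ with the indicators of $[0,s]$ and $[0,t]$. Suppose that $s<t$, the other case being symmetric. Up to sign, the determinant equals that of the $3\times3$ matrix of integrals of $1,z,(z-\kappa)_+^q$ against $\gamma'$ over $[0,s]$, $[s,t]$ and $[t,1]$. By multilinearity this is

$$\int_{z_1<s<z_2<t<z_3}\det\big[1,\ z_j,\ (z_j-\kappa)_+^q\big]_{j=1}^3\ \prod_{j=1}^3\gamma'(z_j)\,dz .$$

By convexity, the inner determinant is nonnegative, and it is positive when $z_1<\kappa<z_3$. Restricting $z_1$ to be near $0$ and $z_3$ to be near $1$, and using (4), gives the lower bound $ce^{-C|\theta|}$, uniformly on $I$.

Hence there is a unique vector field $f(s,\theta)$ in the directions $(b_1,J_\kappa)$ with

$$(D_\theta F)f=\partial_sF=(\gamma'(s),0).$$

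On each of the two closed halves of $I$ determined by $\kappa$, it is smooth, and each of its derivatives is $O(e^{C|\theta|})$.

Fix $\omega$. For $u\in[0,1]^2$, let $A(\theta,u_2)$ be $xX(0)+yX(u_2)$ or $y\gamma'(t)X'(u_2)$, according to the form of $A$. With $E_X$ denoting expectation over $X$ alone, define

$$G(s,\theta,u)=\Xi(\theta)\,\delta\Big\{\varphi_\psi(\theta)\,E_X\exp\big(\mathrm i\omega\gamma'(s)X'(u_1)+\mathrm iA(\theta,u_2)\big)\Big\}.$$

The hypothesis says that $\int G(s,\theta,F(s,\theta))\,d\theta=0$. On each half of $I$, the function $G$ is smooth in $(s,\theta)$. Each such derivative is $O(e^{-c|\theta|^2})$ uniformly in $u$, and is continuous in $u$ outside finitely many lines.

Put $\mathcal DG=\partial_sG-\operatorname{div}_\theta(Gf)$, with derivatives taken at fixed $u$. We claim that

$$\frac d{ds}\int G(s,\theta,F)\,d\theta=\int(\mathcal DG)(s,\theta,F)\,d\theta . \tag{7}$$

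If $G$ is also smooth in $u$, this follows from the chain rule and from $\int\operatorname{div}_\theta\{G(s,\theta,F(s,\theta))f\}\,d\theta=0$. In general, mollify $G$ in $u$, integrate (7) over $s$, and pass to the limit. This is allowed because $F(s,\cdot)$ is a submersion, so the exceptional lines have a null preimage. For the same reason, the right side of (7) is continuous in $s$ on each closed half. This proves (7).

The function $\mathcal DG$ has the same properties as $G$. We may thus apply (7) $q$ times and conclude that both one-sided values of $\int(\mathcal D^qG)(s,\theta,F)\,d\theta$ at $s=\kappa$ are zero.

Apart from $\partial_s^qG$, every term of $\mathcal D^qG$ involves at most $q-1$ derivatives in $s$ of $G$ and of $f$. These terms are continuous across $\kappa$, since $\gamma'=e^h/W$ and its $\theta$-derivatives are $C^{q-1}$ in $s$. The derivative $\partial_s^q\gamma'$ jumps by $q!J_\kappa\gamma'(\kappa)$. As $G$ depends on $s$ only through $\omega\gamma'(s)$, the jump of $\partial_s^qG$ is $q!J_\kappa\,\omega\,\partial_\omega G$. Therefore

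$$\omega\chi'(\omega)=0,\qquad\text{where }\ \chi(\omega)=\delta E\big[\Xi J_\kappa e^{\mathrm i\omega Z'(\kappa)+\mathrm iA}\big],$$

and $\chi$ is constant.

It remains to show that $\chi(\omega)\to0$ as $\omega\to\infty$. The identity function lies in $\mathcal S_U$, so $\operatorname{Var}X'(u)=\sum_l\lambda_lB_l'(u)^2\ge c$. The conditional variance $V$ of $\omega Z'(\kappa)+A$ thus satisfies

$$\sqrt V\ge c|\omega|\gamma'(\kappa)-Ce^{C|\theta|}.$$

It follows that the conditional characteristic function (5) and its gradient in $\psi$ are bounded by $C(e^{C|\theta|}+V)e^{-V/2}$, uniformly in $\omega$. Since $V\to\infty$ for each $\theta$, dominated convergence gives $\chi(\omega)\to0$. Hence $\chi(0)=0$. □

Each derivative of $Z$ uses two time points. So (6) gives the hypothesis of Lemma 1 with $\Xi=1$, for both forms of $A$. We obtain

$$\delta E\big[J_\kappa e^{\mathrm ixZ(0)+\mathrm iyZ(t)}\big]=0,\qquad\delta E\big[J_\kappa e^{\mathrm iyZ'(t)}\big]=0\qquad(t\in(0,1)\setminus\{\kappa\}). \tag{8}$$

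The second identity is in turn the hypothesis of Lemma 1 with $\Xi=J_\kappa$ and $A=0$, at any knot $\kappa'$, including $\kappa'=\kappa$. Thus

$$\delta EJ_\kappa=0,\qquad\delta E[J_\kappa J_{\kappa'}]=0\qquad(\kappa,\kappa'\in\mathcal K). \tag{9}$$

### A.3 The coefficients $b_a$

By (2), $Z(0)\sim\mathcal N(\mu(0),\lambda_1)$, so (6) gives $\delta\mu(0)=\delta\lambda_1=0$. Hence $G_0=\{Z(0)-\mu(0)\}/\sqrt{\lambda_1}$ is the same function of $Z(0)$ at $\psi$ and $\psi'$, or along the line through $\psi$ in direction $v$.

The variable $G_0$ is standard normal, and $X-\sqrt{\lambda_1}\,G_0B_1$ is independent of it. By (C1),

$$E\big[\mathrm{He}_{j+l}(G_0)Z(s)^jZ(t)^l\mid\theta\big]=(j+l)!\,\lambda_1^{(j+l)/2}B_1(\gamma(s))^jB_1(\gamma(t))^l .$$

Together with (6), this shows that all moments of the image of $\nu$ under $(B_1(\gamma(s)),B_1(\gamma(t)))$ vanish. This image has compact support, so it is zero. In the same way, (8) shows that the image of $J_\kappa\nu$ under $B_1(\gamma(t))$ is zero for $t\in(0,1)\setminus\{\kappa\}$.

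By (2), $L(t)=\log[\min\{\gamma(t),\kappa_*\}/t]$ is a function of $B_1(\gamma(t))$. By (4), $|L(t)|\le C|\theta|$ for $0<t\le\kappa_*$. For small $s,t>0$ we conclude that

$$\delta EL(t)=\delta E[L(s)L(t)]=\delta E[J_\kappa L(t)]=0. \tag{10}$$

For small $t$, and unless $\gamma(t)>\kappa_*$,

$$L(t)=-\log W+\Lambda(t),\qquad\Lambda(t)=\log\int_0^1\exp\Big(\sum_{a=1}^qb_at^az^a\Big)dz .$$

The exception forces $|\theta|\ge c\log(\kappa_*/t)$. Replacing $L$ by $-\log W+\Lambda$ in (10) therefore causes errors smaller than every power of $t$, or of $s+t$ in the middle identity.

Each derivative of $\Lambda$ near zero is bounded by a polynomial in $|\theta|$, and $\Lambda(0)=0$. Let $\Lambda_a$ be the coefficient of $t^a$ in its Taylor series. Comparing the coefficients of $t^a$ and of $s^at^k$ yields

$$\delta E\Lambda_a=\delta E[\Lambda_a\Lambda_k]=\delta E[J_\kappa\Lambda_a]=0\qquad(a,k\ge1). \tag{11}$$

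This system is triangular, because $\Lambda_a=b_a/(a+1)+P_a(b_1,\dots,b_{a-1})$ for $a\le q$, with $P_a$ a polynomial. For any coordinate $\zeta$ of $\theta$ and $k\le q$, (C1) gives

$$E[\zeta\Lambda_k]=E\zeta\,E\Lambda_k+\frac{\operatorname{Cov}(\zeta,b_k)}{k+1}+\sum_{j<k}\operatorname{Cov}(\zeta,b_j)\,E\frac{\partial P_k}{\partial b_j}. \tag{12}$$

Suppose that $\delta$ annihilates the mean and covariance of $(b_1,\dots,b_{a-1})$. Then (11) gives $\delta Eb_a=0$, and $\delta E[b_a\Lambda_k]=0$ for $k<a$. Applying (12) for $k=1,\dots,a-1$ in turn gives $\delta\operatorname{Cov}(b_a,b_k)=0$. By (C1) we then have $\delta E[b_aP_a]=0$, so $\delta E\Lambda_a^2=0$ implies $\delta Eb_a^2=0$.

By induction, $\delta$ annihilates the mean and covariance of $(b_1,\dots,b_q)$. Taking $\zeta=J_\kappa$ in (12) gives $\delta\operatorname{Cov}(J_\kappa,b_k)=0$ for $k=1,\dots,q$. With (9), this proves $\delta\theta_0=0$ and $\delta\Sigma=0$.

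### A.4 The mean and the amplitude variances

**Lemma 2.** *If $g$ is continuous and piecewise polynomial, and $Eg(\gamma(t))=0$ for all $t\in(0,1)$, then $g=0$.*

*Proof.* Let $K$ be the closed convex cone $\{\zeta:h(\cdot\,;\zeta)\le0\}$. Put

$$\mathcal I(\zeta)=\tfrac12\zeta^\top\Sigma^{-1}\zeta,\qquad c_0=\min\{\mathcal I(\zeta):\zeta\in K,\ \zeta_1\le-1\},\qquad r(u)=c_0\log^2(1-u).$$

The constraint set contains $-e_1$ and excludes $0$, so $0<c_0<\infty$. We claim that, for $0<u<u'<1$,

$$\limsup_{t\to0}t^2\log P\{\gamma(t)\ge u\}\le-r(u)\le\liminf_{t\to0}t^2\log P\{u<\gamma(t)<u'\}. \tag{13}$$

A change of variable gives

$$\gamma(t;\zeta/t)=\int_0^1e^{h(tz;\zeta)/t}dz\Big/\int_0^{1/t}e^{h(tz;\zeta)/t}dz .$$

Let $t\to0$ and $\zeta^{(t)}\to\zeta$. The integrand tends to $e^{\zeta_1z}$, boundedly on $[0,1]$, and the following statements hold.

- If $\zeta\notin K$, the denominator diverges, so $\gamma(t;\zeta^{(t)}/t)\to0$.
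- If $\zeta\in K$, then $\zeta_1\le0$, and Fatou's lemma gives $\limsup\gamma(t;\zeta^{(t)}/t)\le1-e^{\zeta_1}$.
- If $h(z;\zeta)\le-\eta z$ on $[0,1]$ for some $\eta>0$, the limit is $1-e^{\zeta_1}$. Indeed $|h(z;\zeta^{(t)}-\zeta)|\le C|\zeta^{(t)}-\zeta|z$, so dominated convergence applies.

By the first two statements and homogeneity, the infimum of $\mathcal I$ over $\{\zeta:\gamma(t;\zeta/t)\ge u\}$ has lower limit at least $r(u)$. The Gaussian tail bound for $\mathcal I(t\theta)$ gives the first inequality in (13).

For the second, let $\zeta^*$ attain $c_0$, so that $\zeta_1^*=-1$. Take $\zeta=|\log(1-u)|\zeta^*-\eta e_1$ with $\eta>0$ small. By the third statement, there is a fixed ball around $\zeta$ on which $u<\gamma(t;\cdot/t)<u'$ for all small $t$. The probability that $t\theta$ falls in this ball is at least $\exp[-\{\mathcal I(\zeta)+o(1)\}/t^2]$. Letting $\eta\to0$ proves (13).

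Suppose that $g\neq0$. After a change of sign, there are $0<u_1<u_2<u_3<1$ with $g\ge0$ on $[0,u_3]$ and $g\ge c$ on $[u_1,u_2]$. Then

$$Eg(\gamma(t))\ge cP\{u_1<\gamma(t)<u_2\}-\|g\|_\infty P\{\gamma(t)\ge u_3\}.$$

Since $r(u_1)<r(u_3)$, this is positive for small $t$, a contradiction. □

*End of the proof of Theorem 1.* We know that $\nu=0$, so (6) gives $0=\delta EZ(t)=E[(\delta\mu)(\gamma(t))]$. Lemma 2 yields $\delta\mu=0$. The same argument for $Z(t)^2$ yields $\sum_l(\delta\lambda_l)B_l^2=0$.

For $k>l$, the ratio $B_k/B_l$ tends to zero at the left end of the support of $B_l$. Hence the $B_l^2$ are linearly independent, and $\delta\lambda=0$. □

## B Proof of results in Section 3

We follow the likelihood ratio approach of Ibragimov and Has'minskii (1981). Fix a compact convex set $\mathcal C'\subset\mathcal P$ whose interior contains $\mathcal C$. Constants are uniform over $\psi\in\mathcal C'$ and large $n$, and $\|\cdot\|_k$ is the norm in $L^k(P_\psi)$. We write $Y_i,Z_i,\varepsilon_i$ for the vectors of length $T_i$.

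### B.1 Decomposition of the likelihood

The first lemma approximates $|\varepsilon_i|^2$ by a statistic, in the spirit of difference-based variance estimation (Rice, 1984). It holds for every design, because warping preserves total variation.

**Lemma 3.** *There are statistics $R_i=R_i(Y_i)$ such that, with $R=\sum_iR_i$ and for all $k\ge2$,*

$$\big\|R_i-|\varepsilon_i|^2\big\|_k\le C_kT_i^{1/3},\qquad\|R-E_\psi R\|_k\le C_k\sqrt N,$$

$$\big|E_{\psi'}R-E_\psi R-N(\sigma'^2-\sigma^2)\big|\le C_*\sqrt{nN}\,|\psi'-\psi|\qquad(\psi,\psi'\in\mathcal C').$$

*Proof.* Put $R_i=0$ if $T_i<8$. Otherwise, split the ordered time points into $g$ consecutive blocks, with sizes between $\lfloor T_i^{1/3}\rfloor$ and twice that number. Then $g\le\min(T_i/2,\,2T_i^{2/3})$. Let $\Pi$ be the projection that averages within blocks, and set

$$R_i=\frac{T_i}{T_i-g}\,|(I-\Pi)Y_i|^2 .$$

Since $\gamma$ is increasing, $|(I-\Pi)Z_i|^2\le2T_i^{1/3}(\int|X_i'|)^2$. The cross term between $Z_i$ and $\varepsilon_i$ is conditionally Gaussian, with norm $O(T_i^{1/6})$. The rest of $R_i-|\varepsilon_i|^2$ is

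$$\frac g{T_i-g}|(I-\Pi)\varepsilon_i|^2-|\Pi\varepsilon_i|^2 ,$$

which is centred and has norm $O(\sqrt g)$. This proves the first bound. It gives $\|R_i-ER_i\|_k\le C_k\sqrt{T_i}$, and the second bound follows from (C2).

For $T_i\ge8$, the bias $E_\psi R_i-T_i\sigma^2$ is a quadratic polynomial in $(\alpha,\lambda)$. Its coefficients are expectations of functions of $\theta$ bounded by $CT_i^{1/3}$. Its gradient in $\psi$ is therefore $O(T_i^{1/3})$, and this is also true for $T_i<8$. The third bound follows from $\sum_iT_i^{1/3}\le\sqrt{nN}$. □

Let the latent vector $\xi_i$ consist of $\theta_i$ and the B-spline coefficients of $X_i$ in the nested case, or those of $U_i$ in the bounded case. Denote its Gaussian density by $\pi_\psi$. Regard $\varepsilon_i=Y_i-Z_i$ as a function of $(Y_i,\xi_i)$, which depends on $\alpha$ only in the bounded case. Then

$$\ell_n(\psi)=-\frac N2\log(2\pi\sigma^2)-\frac R{2\sigma^2}+\sum_ir_i(\psi), \tag{14}$$

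where

$$r_i=\log\int e^{m_i}d\xi_i,\qquad m_i=\log\pi_\psi(\xi_i)+\frac{R_i-|\varepsilon_i|^2}{2\sigma^2}.$$

Let $\partial$ denote differentiation with respect to $D_n\psi$, and put $\rho_i=n^{-1/2}+T_i^{1/3}N^{-1/2}$. Then $\sum_i\rho_i^2\le4$ and $\max_i\rho_i\le2n^{-1/6}$.

For $j=1,2,3$ we have $\|\partial^jm_i(\psi)\|_k\le C_k\rho_i^j$. In the nested case this follows from Lemma 3, since the second term of $m_i$ depends on $\sigma^2$ alone. In the bounded case all unnormalized derivatives have bounded moments.

Now differentiate under the integral, as in Louis (1982). Each entry of $\partial^jr_i$ is a sum of products of conditional expectations, given $Y_i$, of products of derivatives of $m_i$. The total order of differentiation in each term is $j$. The inequalities of Hölder and Jensen give

$$\|\partial^jr_i(\psi)\|_k\le C_k\rho_i^j\qquad(j=1,2,3). \tag{15}$$

In particular,

$$\Delta_n=\frac{e_d}{2\sigma^4\sqrt N}\sum_{i,j}(\varepsilon_{ij}^2-\sigma^2)+\sum_i\zeta_i,\qquad\zeta_i=\partial r_i+\frac{R_i-|\varepsilon_i|^2}{2\sigma^4\sqrt N}\,e_d. \tag{16}$$

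The $\zeta_i$ are independent, with $\|\zeta_i\|_k\le C_k\rho_i$. They are centred because the score of each curve is centred. By (C2), every moment of $\Delta_n$ is bounded uniformly on $\mathcal C'$.

### B.2 Separation of parameter values

Write $\psi_u=\psi+D_n^{-1}u$ and $\mathcal L_n(u)=\exp\{\ell_n(\psi_u)-\ell_n(\psi)\}$. The next proof bounds the full likelihood through a small part of the data, as does the subset argument of Jiang (2013).

**Lemma 4.** *There is $M_0$ such that, under Assumption A($M$) with $M\ge M_0$, for every $k$ and all large $n$,*

$$E_\psi\mathcal L_n(u)^{1/2}\le C_k(1+|u|)^{-k}\qquad(\psi,\psi_u\in\mathcal C').$$

*Proof.* Consider the compact set of triples $(\psi,\psi',v)$ with $\psi,\psi'\in\mathcal C'$, $|v|=1$ and $\psi'-\psi=|\psi'-\psi|v$. The function

$$\Phi(\psi,\psi',v;\tau,\omega)=\int_0^1v^\top\nabla c_{\psi+z(\psi'-\psi)}(\tau,\omega)\,dz$$

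is jointly continuous. For each triple it is nonzero at some $(\tau,\omega)$, by Theorem 1(i) if $\psi'\ne\psi$ and by Theorem 1(ii) otherwise.

By compactness, there are finitely many pairs $(\tau^l,\omega^l)$ and constants $c,\eta>0$ with the following property. For any $\psi,\psi'\in\mathcal C'$ there is an $l$ such that

$$|c_{\psi'}(\tau,\omega^l)-c_\psi(\tau,\omega^l)|\ge c|\psi'-\psi|\qquad\text{whenever }\max_j|\tau_j-\tau_j^l|\le\eta .$$

Choose $M_0$ so that $1/M_0$ is smaller than $\eta$ and than every gap between the coordinates of any $\tau^l$. By Assumption A($M$), a positive proportion of the curves is observed in all four cells that contain the coordinates of $\tau^l$. For each such curve, the two laws are at total variation distance at least $c|\psi'-\psi|/2$. With $\psi'=\psi_u$, (C4) gives

$$E_\psi\mathcal L_n(u)^{1/2}\le\exp(-cn|\psi'-\psi|^2).$$

If $\sqrt N|\sigma'^2-\sigma^2|\le2C_*\sqrt n|\psi'-\psi|$, then $|u|\le C\sqrt n|\psi'-\psi|$ and the lemma follows. Otherwise, Lemma 3 gives $|E_{\psi'}R-E_\psi R|\ge c\sqrt N|u|$. Consider the test that compares $R$ with the midpoint of its two means. By Markov's inequality, both error probabilities are at most $C_k|u|^{-2k}$, and (C4) applies again. □

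### B.3 Proof of Theorem 2

*Part (i).* Let $\psi\in\mathcal C$ and $\mathcal U_n=D_n(\mathcal C-\psi)$. For large $n$, every unit cube $O$ that meets $\mathcal U_n$ lies in $D_n(\mathcal C'-\psi)$. Apply (C3) to $\mathcal L_n^{3/(4j)}$ with $j=d+1$. The Cauchy–Schwarz inequality and the moment bounds on the score under $P_{\psi_u}$ give

$$E_\psi\sup_O\mathcal L_n^{3/4}\le C\int_OE_\psi\big[\mathcal L_n(u)^{3/4}\{1+|\partial\ell_n(\psi_u)|^j\}\big]du\le C\int_O\{E_\psi\mathcal L_n(u)^{1/2}\}^{1/2}du .$$

Summing over the cubes of the integer lattice and using Lemma 4, we obtain

$$E_\psi\sup\{\mathcal L_n(u)^{3/4}:u\in\mathcal U_n,\ |u|\ge x\}\le C_kx^{-k}\qquad(x\ge1,\ k\ge1). \tag{17}$$

The point $\hat u=D_n(\hat\psi-\psi)$ satisfies $\mathcal L_n(\hat u)\ge1$. Hence $P_\psi(|\hat u|\ge x)\le C_kx^{-k}$ for all $k$, which proves the moment bound. The Borel–Cantelli lemma gives almost sure convergence.

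*Part (ii).* Fix $x$. We first show that

$$\sup_{|u|\le x}|\partial^2\ell_n(\psi_u)+\Gamma_n|=o_P(1). \tag{18}$$

By Jensen's inequality, $E_{\psi_u}\mathcal L_n(u)^{-2}$ is at most the corresponding moment for the complete data $(\xi_i,Y_i)_{i\le n}$. That moment is bounded by a product of $n$ Gaussian factors $1+O(1/n)$ and $N$ Gaussian factors $1+O(1/N)$. It is therefore bounded for $|u|\le x$. A change of measure, the Cauchy–Schwarz inequality and (15) now give

$$\sup_{|u|\le x}E_\psi\Big|\sum_i\partial^3r_i(\psi_u)\Big|^{d+1}\le C\Big(\sum_i\rho_i^3\Big)^{d+1}\to0 .$$

By (C3), the oscillation of $\sum_i\partial^2r_i(\psi_u)$ over $|u|\le x$ is $o_P(1)$. At $u=0$, its entries have variance $O(\sum_i\rho_i^4)=o(1)$.

The other terms of (14) contribute only the entry $1/(2\sigma^4)-R/(N\sigma^6)$, evaluated at $\psi_u$. By Lemma 3, this is uniformly within $o_P(1)$ of its mean at $u=0$. Since $E_\psi\partial^2\ell_n(\psi)=-\Gamma_n$, we obtain (18). Taylor's formula gives the expansion of $\ell_n$.

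The matrices $\Gamma_n$ are bounded. Pass to any subsequence along which $\Gamma_n\to\Gamma$. Call a curve long if $T_i>N/\sqrt n$. There are at most $\sqrt n$ long curves, and each has $T_i>\sqrt n$. So

$$\sum_{i\text{ long}}\rho_i^2\le2n^{-1/2}+2n^{-1/6},$$

and their $\zeta_i$ can be dropped from (16) with a vanishing error in $L^2$.

What remains is a sum of independent centred terms. There is one for each observation on a long curve, with $L^4$ norm $O(N^{-1/2})$. There is one for each other curve, with $L^4$ norm $O(\rho_i+\sqrt{T_i/N})$. These bounds tend to zero uniformly, and their squares have a bounded sum. Lyapunov's theorem gives $\Delta_n\overset d\to\mathcal N(0,\Gamma)$.

Suppose that $\Gamma v=0$ for some $v\ne0$. Then $\mathcal L_n(zv)\to1$ in probability for every real $z$. By Fatou's lemma, this contradicts Lemma 4 for large $z$. Hence every limit $\Gamma$ is nonsingular, which proves the eigenvalue bounds.

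Finally, $\hat u$ is tight, so $\hat\psi$ solves the score equation with probability tending to one. By (18), $0=\Delta_n-\{\Gamma_n+o_P(1)\}\hat u$. This gives (3) along each such subsequence, and therefore along the whole sequence.

*Part (iii).* For large $n$, the set $\mathcal C\cap D_n^{-1}\mathbb Z^d$ contains a point $\psi_u$ with $|u|\le\sqrt d$, and there $\log\mathcal L_n(u)=O_P(1)$. By (17), $D_n(\psi^{(0)}-\psi)$ is tight.

Write $H(u)=\partial^2\ell_n(\psi_u)$, and let $\bar H$ be its average over the segment from $u$ to $\hat u$. The Newton step from $u$ to $u^+$ satisfies

$$u^+-\hat u=H(u)^{-1}\{H(u)-\bar H\}(u-\hat u).$$

By (18) and the eigenvalue bounds, the matrix factor is $o_P(1)$ uniformly on any ball of fixed radius around $\hat u$. By tightness, the same holds on the ball of radius $|D_n(\psi^{(0)}-\hat\psi)|$. The iterates therefore stay in that ball and contract as stated. □

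### B.4 Proof of Theorem 3

**Lemma 5.** *In the nested case, the map $\xi\mapsto Z\in C[0,1]$ is injective on an open set of full measure.*

*Proof.* Take the set on which $X$ and $h$ have exact degrees $p$ and $q$ on each of their knot intervals. Suppose that $X\circ\gamma=\tilde X\circ\tilde\gamma$ for two of its points.

Each knot interval of $\mathcal S_h$ has a subinterval on which this identity reads $P\circ g=\tilde P\circ\tilde g$. Here $P$ and $\tilde P$ are polynomials of degree $p$. The functions $g$ and $\tilde g$ are entire, with $g'=e^H$ and $\tilde g'=e^{\tilde H}$ for polynomials $H,\tilde H$ of degree $q$. The identity extends to $\mathbb C$.

Choose an open sector in which the leading term of $H$ has positive real part. Along each of its rays, integration by parts gives $g\sim e^H/H'$, so $|g|\to\infty$. Since $P$ and $\tilde P$ have the same degree, $|\tilde g|\asymp|g|$ there. Differentiating the identity gives

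$$|e^{H-\tilde H}|=|\tilde P'(\tilde g)/P'(g)|\asymp1 .$$

A polynomial whose real part is bounded on every ray of an open sector is constant. So $h-\tilde h$ is constant on each knot interval. It is continuous and vanishes at zero, so $h=\tilde h$, and then $X=\tilde X$. □

Assumption A($M$) holds for all $M$, so Theorem 2 applies. Let $\Delta_n^c$ be the normalized score of the complete data. Then $\Delta_n=E(\Delta_n^c\mid Y_1,\dots,Y_n)$. The covariance of $\Delta_n^c$ does not depend on $n$, and its inverse is block diagonal with the stated Gaussian covariances. It suffices to show that $\|\Delta_n^c-\Delta_n\|_2\to0$.

Conditional expectation is the best approximation in $L^2$. By Lemma 3, the squared error in the last coordinate is therefore at most $C\sum_iT_i^{2/3}/N$. This tends to zero, since $\min_iT_i\to\infty$.

The other coordinates of $\Delta_n^c$ form a sum $n^{-1/2}\sum_iS(\xi_i)$, with $S$ a polynomial. The map in Lemma 5 is continuous and injective on a $\sigma$-compact set of full measure, so $\xi$ is almost surely a Borel function of $Z$. Given $\eta>0$, there are thus times $s_1,\dots,s_k$ and a bounded continuous function $g$ with

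$$\|S(\xi)-g(Z(s_1),\dots,Z(s_k))\|_2<\eta .$$

Let $a_n$ be the largest mesh. At least $ca_n^{-1/2}$ observations of curve $i$ lie within $\sqrt{a_n}$ of $s_l$. Their average minus $Z_i(s_l)$ tends to zero in probability, uniformly in $i$. Substituting these averages in $g$ gives

$$\limsup_n\max_i\|S(\xi_i)-E\{S(\xi_i)\mid Y_i\}\|_2\le\eta .$$

The differences inside the norm are independent and centred, and $\eta$ is arbitrary. This completes the proof. □

### B.5 Proof of Theorem 4

Choose compact convex sets $\mathcal C_k$, $k\ge1$, with union $\mathcal P$, each contained in the interior of the next. Let $\hat\psi^{[k]}$ be a maximum likelihood estimator over $\mathcal C_k$. Under Assumption B, compute it from all the data. Otherwise, take $M=M_0(\mathcal C_k)$ and keep, for each curve, one observation from each cell in which it is observed. The reduced design satisfies Assumption A($M$) and has $T_i\le M$. In either case Theorem 2 applies.

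By Theorem 2(i), there are integers $n_k$ such that

$$\sup_{\psi\in\mathcal C_k}P_\psi\big(|\hat\psi^{[k]}-\psi|>n^{-1/4}\big)\le n^{-2}\qquad(n\ge n_k).$$

Let $k_n\to\infty$ so slowly that $n_{k_n}\le n$ for large $n$. Then $\hat\psi^{[k_n]}\to\psi$ almost surely, for every $\psi\in\mathcal P$.

Let $\hat k$ be the smallest $k$ with $\hat\psi^{[k_n]}\in\mathcal C_k$, and set $\tilde\psi=\hat\psi^{[\hat k+1]}$. Let $k_0$ be the smallest $k$ with $\psi\in\mathcal C_k$. Almost surely, $\hat k\in\{k_0,k_0+1\}$ for all large $n$.

So $\tilde\psi$ is eventually one of $\hat\psi^{[k_0+1]}$ and $\hat\psi^{[k_0+2]}$, and $\psi$ is interior to both sets. By Theorem 2, both estimators are strongly consistent with error $O_P(n^{-1/2})$. Under Assumption B, both satisfy the same expansion (3). The statement on the mean follows from $\|\tilde\mu-\mu\|_\infty\le C|\tilde\alpha-\alpha|$. □

## C Standard tools

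**(C1) Gaussian integration by parts.** For a Gaussian vector $\theta$ and a polynomial $f$,

$$E[(\theta_a-E\theta_a)f(\theta)]=\sum_k\operatorname{Cov}(\theta_a,\theta_k)\,E[\partial f/\partial\theta_k].$$

For $G$ standard normal, a univariate polynomial $f$ and the monic Hermite polynomial $\mathrm{He}_k$, we have $E[\mathrm{He}_k(G)f(G)]=Ef^{(k)}(G)$.

**(C2) Marcinkiewicz–Zygmund inequality.** For independent centred variables $V_i$ and $k\ge2$,

$$\Big\|\sum_iV_i\Big\|_k\le C_k\Big(\sum_i\|V_i\|_k^2\Big)^{1/2}.$$

**(C3) Sobolev–Morrey inequality.** Let $O\subset\mathbb R^d$ be a closed cube or ball, $j>d$ and $f\in C^1(O)$. With $C$ depending only on $d$, $j$ and the size of $O$,

$$\sup_{u,u'\in O}|f(u)-f(u')|^j\le C\int_O|\nabla f|^j,\qquad\sup_O|f|^j\le C\int_O(|f|^j+|\nabla f|^j).$$

**(C4) Hellinger affinity.** The affinity $\int\sqrt{dP\,dP'}$ is multiplicative over independent observations. It is at most $\{1-d_{\mathrm{TV}}(P,P')^2\}^{1/2}$. For any event $E$, it is also at most $P(E)^{1/2}+P'(E^c)^{1/2}$.
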